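# UNTRAINED GRAPH NEURAL NETWORKS AS A BASIS FOR NETWORK CONFOUNDERS UNDER STABLE, ANALYTIC PEER EFFECTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs explicit regression controls for high-dimensional network confounding. Treatments and outcomes are equilibria of nonparametric peer-effects models with independent shocks. Responses are contractive, analytic in neighbor averages, and $s$ times differentiable in $d$ covariates and shocks. Any complete-information interactions in selection are moderate. The controls are average outputs of $K$ graph neural networks whose weights are drawn at random and never trained. For exposures that involve boundedly many treatments, they approximate the nuisance functions with error $O(K^{-r})$ for every $0<r<s/d-4$, uniformly over all networks. If $s\ge5d$, overlap holds, and degrees are at most polylogarithmic, least squares on these controls yields a polynomial-time doubly robust estimator that matches the oracle up to $o_p(n^{-1/2})$. Analyticity cannot be replaced by any finite number of derivatives. In that case no predetermined set of $n/\log^2n$ controls attains a polynomial rate, and neither does any polynomial-time estimator if learning parity with noise is hard.

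JEL CODES: C14, C31, C45

KEYWORDS: causal inference, network confounding, peer effects, series estimation, graph neural networks

## 1 Introduction

Regression adjustment begins with a list of controls. When units do not interact, the list can be written down before seeing the data, for example as polynomials or splines in own covariates. Approximation theory says how many terms are needed, and least squares does the rest.

Peer effects appear to make such a list impossible. Suppose a farmer's adoption of a new seed responds to adoption by her contacts, and her yield responds to their yields. In equilibrium, both depend on the characteristics and links of everyone connected to her by a path. The confounder is her entire network position $(i,\boldsymbol X,\boldsymbol A)$, whose dimension grows with the sample size.

Leung and Loupos (2024) formulate this problem and observe that no suitable basis $\{P_k(i,\boldsymbol X,\boldsymbol A)\}$ is known. They therefore propose to learn one by training graph neural networks (GNNs). Their limit theorem assumes that the trained networks converge quickly and satisfy a stochastic equicontinuity condition. Training is also a nonconvex problem. This leaves open whether a feasible procedure can provably remove network confounding, and whether the controls have to be learned at all.

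### 1.1 Contributions

We show that a predetermined basis exists for a large nonparametric class of equilibrium models. To construct it, draw $K$ peer-effects models at random, simulate each on the observed network, and use their predictions as controls. Each simulation is a forward pass of an untrained GNN.

Our main result, Theorem 1, bounds the approximation error by $CK^{-r}$ for any $0<r<s/d-4$. It requires independent shocks, responses that are contractive and analytic in neighbor averages, moderate complete-information interactions, and exposures that involve boundedly many treatments. The exponent does not depend on the contraction modulus or on the number of latent channels of interaction. One coefficient vector works for all networks, whatever their size, degrees, or clustering.

The reason is that equilibrium expectations depend holomorphically on the unknown response functions, with bounds that do not depend on the network. This holds even though realized choices are discontinuous in those functions. Predictions under the true model can therefore be interpolated from predictions under incorrect ones.

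Theorem 2 turns this into an inference procedure when $s\ge5d$, overlap holds, and degrees are at most polylogarithmic. The doubly robust estimator with least-squares first stages is asymptotically linear, and its variance is consistently estimable. We assume no first-stage rates and do not split the sample. The structural functions need not be identified, and interference need not decay faster than neighborhoods grow.

Theorem 3 shows why analyticity is needed. With any finite order of smoothness in neighbor averages, there is a class of models in which exhaustive search attains a polynomial rate but predetermined controls do not, even at maximum degree three. Under a standard cryptographic assumption, no polynomial-time estimator does either. This includes any efficiently trained GNN.

### 1.2 Related Literature

Most observational studies of interference adjust for a known low-dimensional summary of the network (e.g. Forastiere et al., 2021). Leung and Loupos (2024) drop this restriction and assume approximate neighborhood interference (Leung, 2022) in both stages. We use their estimand and doubly robust score. Our model is more structured than theirs, and in return we prove the first-stage properties that they assume.

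Recent extensions of their approach also impose high-level rate conditions (Wu and Xiao, 2026; Zhang et al., 2026). Wang et al. (2024) derive rates for a global minimizer of the GNN training loss when the target has a fixed number of layers. Equilibrium reduced forms generally have unbounded depth. Bhattacharya and Sen (2025) establish computational barriers in a different model of interference. Borusyak and Hull (2023) use simulated exposures as controls when the assignment process is known.

Untrained recurrent GNNs go back to Gallicchio and Micheli (2010), and Gonon et al. (2023) give approximation bounds for their time-series counterparts. Random node inputs were proposed by Sato et al. (2021). Gonon et al. (2026) obtain rates for GNNs with such inputs and freely chosen weights on graphs of fixed size.

The closest mathematical antecedent is Cohen and DeVore (2016), who show that holomorphic maps nearly preserve rates of linear approximation. We borrow their localization to small boxes and their use of Cauchy estimates. Our sampling step draws on Cohen et al. (2013), Rauhut and Ward (2016), and Cohen et al. (2020). The main new ingredient is Lemma A.4, which establishes holomorphy uniformly over networks for a discrete game followed by a nonlinear outcome equilibrium.

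We describe the model in §2, the basis in §3, and inference in §4. Lower bounds are in §5, and §6 concludes. Proofs are in the appendices.

The network $\boldsymbol A$ is undirected and has no self-links. Its row-normalized version is $\tilde{\boldsymbol A}$, with zero rows for isolated units. For any unit-level variable we write $\bar V_i=\sum_j\tilde A_{ij}V_j$. Path distance is $\ell(i,j)$, and $\mathcal N(i,b)=\{j:\ell(i,j)\le b\}$. Let $\mathcal I=[-1,1]$. The letter $C$ denotes constants that do not depend on $n$, $K$, or $(\boldsymbol X,\boldsymbol A)$.

## 2 Setup

Unit $i\in\{1,\dots,n\}$ has covariates $X_i\in\mathcal I^{d_x}$ and unobservables $\nu_i,\varepsilon_i\in\mathcal I^{d_0}$ and $U_i\in[0,1]$. Put $d=d_x+d_0$. Treatments and outcomes are determined by

$$S_i=\Phi(X_i,\nu_i,\bar S_i),\tag{1}$$

$$D_i=\mathbf 1\{U_i>G(S_i,1-\bar D_i)\},\tag{2}$$

$$Z_i=\Psi_{D_i}(X_i,\varepsilon_i,\bar Z_i),\qquad Y_i=Z_{i1}.\tag{3}$$

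The states $S_i,Z_i\in\mathcal I^q$ may hold beliefs, effort, or transformed covariates that are passed to neighbors. Equation (2) is a game of strategic complements, and $\boldsymbol D$ is its least equilibrium.

The econometrician observes $(\boldsymbol Y,\boldsymbol D,\boldsymbol X,\boldsymbol A)$ and knows $q$ and $d_0$, for which upper bounds suffice. The functions $\Phi,G,\Psi_0,\Psi_1$ are unknown. We condition on $(\boldsymbol X,\boldsymbol A)$ throughout.

**Assumption 1** (Unobservables). The variables $\nu_i,U_i,\varepsilon_i$, $i\le n$, are mutually independent and uniformly distributed.

This implies unconfoundedness given $(\boldsymbol X,\boldsymbol A)$. Nonuniform, heteroskedastic, and network-correlated errors can be generated through (1) and (3).

**Assumption 2** (Stability). There exist $\beta,\kappa\in(0,1)$ and a norm $\|u\|_w=\max_lw_l|u_l|$ with $w_l\in[\kappa,1]$ such that the following hold.

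(a) $\Phi,\Psi_0,\Psi_1$ are continuous maps from $\mathcal I^d\times\mathcal I^q$ to $[-1+\kappa,1-\kappa]^q$. They are $\beta$-Lipschitz in their last argument under $\|\cdot\|_w$.

(b) $G$ maps $\mathcal I^q\times[0,1]$ to $[\kappa,1-\kappa]$ and is $\kappa^{-1}$-Lipschitz in its first argument. Each function $\log G(u,\cdot)$ is nondecreasing and $\beta$-Lipschitz.

For a multi-index $\alpha$, let $\mathrm{Ch}_\alpha(x)=\prod_l\cos(\alpha_l\arccos x_l)$ be the Chebyshev polynomial.

**Assumption 3** (Smoothness). There exist $B>0$, $s>d$, and $\rho,z>1$ such that each coordinate of $\Phi,\Psi_0,\Psi_1$ has an expansion

$$\sum_{\alpha,\gamma}\theta_{\alpha\gamma}\mathrm{Ch}_\alpha(x)\mathrm{Ch}_\gamma(u),\qquad|\theta_{\alpha\gamma}|\le B(1+|\alpha|)^{-s}\rho^{-|\gamma|},\tag{4}$$

on $\mathcal I^d\times\mathcal I^q$, and

$$G(u,v)=\sum_{m\ge0}G_m(u)v^m,\quad G_m(u)=\sum_\gamma\theta_{\gamma m}\mathrm{Ch}_\gamma(u),\quad|\theta_{\gamma m}|\le B\rho^{-|\gamma|}(\rho z)^{-m}.\tag{5}$$

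For integer $s$, (4) holds if the function is holomorphic in $u$ on a complex neighborhood of $\mathcal I^q$ and has $s$ bounded continuous derivatives in $x$ there. Thus covariates and shocks need only enter with finite smoothness.

**Assumption 4** (Moderate Interactions). Either $G(u,v)$ does not depend on $v$, or, on its whole domain,

$$\partial_vG(u,v)\ge\kappa\quad\text{and}\quad\sum_m|G_m(u)|z^m\le z-\kappa.$$

This only restricts responses to neighbors' realized treatment choices. None of the assumptions involves the network.

**Example 1** (Linear-in-Means). Let $Y_i$ equal $b\bar Y_i$ plus a linear function of $(D_i,X_i,\bar D_i,\bar X_i)$ plus a $C^s$ function of $(X_i,\varepsilon_i)$, where $|b|<1$. For large $M$, the state $Z_i=(Y_i/M,D_i/2,X_i/2)$ satisfies our assumptions, with outcomes measured in units of $M$.

**Example 2** (Incomplete Information). Let $i$ adopt with probability $\pi_i=F(a_i+b\bar\pi_i)$, where $a_i$ is linear in $(X_i,\bar X_i)$, $F$ is the logistic or normal distribution function, and $|b|\sup F'<1$. Take $S_i=((a_i+b\bar\pi_i)/M,\pi_i/2,X_i/2)$ and $G(u,v)=1-F(Mu_1)$. The assumptions hold for small $w_2$ and large $M$.

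**Example 3** (Complete Information). Let $D_i=\mathbf 1\{a_i+b\bar D_i+\text{logistic shock}>0\}$ with $0<b\le0.8$. Take $S_i=(a_i/M,X_i/2)$ and $G(u,v)=1-F(Mu_1+b(1-v))$. Then $0<\partial_v\log G\le b$. The partial fraction expansion of the logistic function gives $|F^{(m)}|/m!\le\pi^{1-m}/4$ on $\mathbb R$ for $m\ge1$. Hence

$$\sum_m|G_m(u)|2^m\le1+\frac{b/2}{1-2b/\pi}<2,$$

and Assumptions 3 and 4 hold with $z=2$.

### 2.1 Estimand

Let $T_i$ be a known discrete function of $(i,\boldsymbol D,\boldsymbol A)$, and write $\mathbf 1_i(t)=\mathbf 1\{T_i=t\}$. Let $\mathcal M_n$ be a subpopulation of size $m_n$ determined by $(\boldsymbol X,\boldsymbol A)$. Suppressing the argument $(\boldsymbol X,\boldsymbol A)$, define

$$p_t(i)=\mathbf E[\mathbf 1_i(t)],\qquad\mu^\circ_t(i)=\mathbf E[Y_i\mathbf 1_i(t)],\qquad\mu_t(i)=\mu_t^\circ(i)/p_t(i).$$

The estimand is

$$\tau(t,t')=\frac1{m_n}\sum_{i\in\mathcal M_n}\big(\mu_t(i)-\mu_{t'}(i)\big).$$

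Leung and Loupos (2024, §2.2) discuss when it has a causal interpretation. Our concern is estimation.

**Assumption 5** (Exposures). There is a constant $k_0$ such that, for $i\in\mathcal M_n$, $T_i$ depends on the treatments of at most $k_0$ units, all in $\mathcal N(i,1)$.

This covers $T_i=D_i$ on any network. It also covers own treatment together with the number of treated neighbors when $\mathcal M_n$ consists of units of bounded degree.

## 3 A Basis of Untrained Networks

### 3.1 Architecture

Given any functions $(\Phi',G',\Psi_0',\Psi_1')$, define a GNN with three blocks of $L$ layers. Each block starts at zero, and for $l=1,\dots,L$,

$$\begin{aligned}S_i^{(l)}&=\operatorname{clip}\Phi'(X_i,\nu_i,\bar S_i^{(l-1)}),\\D_i^{(l)}&=\mathbf 1\{U_i>G'(S_i^{(L)},1-\bar D_i^{(l-1)})\},\\Z_i^{(l)}&=\operatorname{clip}\Psi'_{D_i^{(L)}}(X_i,\varepsilon_i,\bar Z_i^{(l-1)}).\end{aligned}\tag{6}$$

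Here clip truncates each coordinate to $\mathcal I$, and the shocks are simulated as in Assumption 1. The outputs are $D_i'=D_i^{(L)}$, $Y_i'=Z^{(L)}_{i1}$, and the exposure $T_i'$ computed from $\boldsymbol D'$.

### 3.2 Random Weights

Fix a distribution that gives positive probability to every rational vector $(\tilde B,\tilde s,\tilde\rho,\tilde z)$ with $\tilde B>0$, $\tilde s>d$, and $\tilde\rho,\tilde z>1$. Set $L=\lceil(\log K)^2\rceil$. Generate $K$ networks independently as follows.

1. Draw $(\tilde B,\tilde s,\tilde\rho,\tilde z)$.
2. Draw each coefficient $\theta_j$ in (4) and (5) independently and uniformly from $[-b_j,b_j]$. Here $b_j=\tilde B(1+|\alpha|)^{-\tilde s}\tilde\rho^{-|\gamma|}$ in (4), and $b_j=\tilde B\tilde\rho^{-|\gamma|}\tilde z^{-m}$ in (5).
3. With probability one half, delete the terms of (5) with $m\ge1$.
4. Keep the terms with $|\alpha|\le K^{1/d}$ and $|\gamma|,m\le L$, and use the resulting polynomials in (6).

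Only the retained coefficients have to be generated, and a draw need not satisfy Assumption 2. The $k$th network supplies the controls

$$P_{kt}(i)=\mathbf E[\mathbf 1\{T_i'=t\}],\qquad Q_{kt}(i)=\mathbf E[Y_i'\mathbf 1\{T_i'=t\}],$$

where expectations are over the simulated shocks. These are functions of $(i,\boldsymbol X,\boldsymbol A)$. Their construction uses neither $(\boldsymbol Y,\boldsymbol D)$ nor the constants in Assumptions 2–4.

### 3.3 Approximation

**Theorem 1.** *Suppose Assumptions 1–5 hold, and let $0<r<s/d-4$. With probability at least $1-C/K$ over the weights, there exists $c\in\mathbb R^K$ with $\|c\|_2\le1$ such that*

$$\Big|p_t(i)-\sum_{k=1}^Kc_kP_{kt}(i)\Big|+\Big|\mu^\circ_t(i)-\sum_{k=1}^Kc_kQ_{kt}(i)\Big|\le CK^{-r}$$

*simultaneously for all $n$, all $(\boldsymbol X,\boldsymbol A)$, all $i\in\mathcal M_n$, and all $t$. The constant $C$ depends only on $r$, the dimensions, the constants in the assumptions, and the distribution in step 1.*

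If the response functions are analytic in all arguments, the same basis converges faster than every power of $K$. No Weisfeiler–Leman restriction on the nuisance functions is needed, in contrast to Leung and Loupos (2024, §A.1). The simulated shocks allow the controls to reflect cycles in the network.

## 4 Asymptotic Theory

Set $K=\lceil n^{1/3}\rceil$. Approximate each pair $(P_{kt},Q_{kt})$ by averaging $K^2$ forward passes, independently across $k$ and independently of the data.

Over $i\in\mathcal M_n$, regress $\mathbf 1_i(t)$ on the simulated $P_{kt}(i)$ and regress $Y_i\mathbf 1_i(t)$ on the simulated $Q_{kt}(i)$. Call the least-squares fitted values $\tilde p_t(i)$ and $\tilde\mu_t^\circ(i)$. For a trimming constant $\underline p>0$, put

$$\hat p_t(i)=\max\{\tilde p_t(i),\underline p\},\qquad\hat\mu_t(i)=\operatorname{clip}\big(\tilde\mu^\circ_t(i)/\hat p_t(i)\big).$$

Define

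$$\varphi_i=\frac{\mathbf 1_i(t)(Y_i-\mu_t(i))}{p_t(i)}-\frac{\mathbf 1_i(t')(Y_i-\mu_{t'}(i))}{p_{t'}(i)},$$

and let $\hat\varphi_i$ be its plug-in version. Our estimators are

$$\hat\tau=\frac1{m_n}\sum_{i\in\mathcal M_n}\big(\hat\varphi_i+\hat\mu_t(i)-\hat\mu_{t'}(i)\big),\qquad\hat\sigma^2=\frac1{m_n}\sum_{i,k\in\mathcal M_n}\hat\varphi_i\hat\varphi_k\mathbf 1\{\ell(i,k)\le b_n\}.$$

The second is a network HAC estimator (Kojevnikov et al., 2021) with bandwidth $b_n=\lceil(\log\log n)^2\rceil$. Its target is $\sigma_n^2=\operatorname{Var}(m_n^{-1/2}\sum_{i\in\mathcal M_n}\varphi_i)$.

**Assumption 6** (Degrees and Overlap). The maximum degree is bounded by a power of $\log n$, $m_n\ge\kappa n$, and $p_t(i),p_{t'}(i)\ge2\underline p$ for all $i\in\mathcal M_n$.

**Theorem 2.** *Suppose Assumptions 1, 2, 5, and 6 hold.*

*(a) For any fixed response functions, $\hat\tau-\tau(t,t')\xrightarrow{p}0$.*

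*(b) If Assumptions 3 and 4 also hold with $s\ge5d$, then*

$$\sqrt{m_n}\big(\hat\tau-\tau(t,t')\big)=\frac1{\sqrt{m_n}}\sum_{i\in\mathcal M_n}\varphi_i+o_p(1),\qquad\hat\sigma^2-\sigma_n^2\xrightarrow{p}0.$$

*If degrees are bounded, then $\sigma_n=O(1)$. If $\liminf\sigma_n>0$, then*

$$\sqrt{m_n}\big(\hat\tau-\tau(t,t')\big)/\hat\sigma\xrightarrow{d}N(0,1).$$

*In (b), the response functions may vary with $n$ provided that the constants in the assumptions do not.*

There are $K^3$ forward passes, each costing $nK$ operations up to logarithmic factors. The whole procedure therefore uses $n^{7/3+o(1)}$ arithmetic operations. The theorem allows any $\beta<1$, including on networks whose neighborhoods grow exponentially.

## 5 The Role of Analyticity

Fix an integer $s\ge1$, and take $d_x=3$, $d_0=1$, $q=2$, and $G(u,v)=1/2-u_1/4$. Let $\mathcal H_s$ consist of the models satisfying Assumptions 1 and 2 with $\beta=1/2$, $\kappa=1/4$, and $w_l=1$, for which

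- all partial derivatives of $\Phi,\Psi_0,\Psi_1$ of order at most $s$ are bounded by a sufficiently large constant $B_s$, and
- the pairs $(D_i,Y_i)$ are independent across units on every network.

Take $T_i=D_i$ and $\mathcal M_n=\{1,\dots,n\}$. Overlap holds automatically. The only condition of Theorem 2(b) on the model that is given up, for large $s$, is the geometric decay in $\gamma$ in (4).

We use the decisional *learning parity with noise* (LPN) assumption (see Pietrzak, 2012). Let $\mathsf w\in\{0,1\}^k$ be a uniform secret, and put $\chi_{\mathsf w}(\mathsf x)=(-1)^{\mathsf w\cdot\mathsf x}$. An algorithm receives independent pairs $(\mathsf x,\mathsf y)$ with $\mathsf x$ uniform on $\{0,1\}^k$. Either $\mathsf y$ equals $\chi_{\mathsf w}(\mathsf x)$ with its sign flipped with probability $1/4$, or $\mathsf y$ is an independent uniform sign. The assumption is that no randomized algorithm running in time polynomial in $k$ distinguishes these cases with constant advantage.

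**Theorem 3.** *The following hold for every integer $s\ge1$.*

*(a) For infinitely many $n$, there is an $(\boldsymbol X,\boldsymbol A)$ of maximum degree three such that every $n\times K$ matrix $\boldsymbol P$ with $K\le n/\log^2n$ satisfies*

$$\sup_{\mathcal H_s}\min_c\,n^{-1/2}\|\boldsymbol p_1-\boldsymbol Pc\|_2\ge(\log n)^{-C},\qquad\boldsymbol p_1=(p_1(i))_{i\le n}.$$

*(b) Under LPN, there is no $\epsilon>0$ and randomized polynomial-time estimator $\check\tau$ such that $\mathbf P(|\check\tau-\tau(1,0)|\le n^{-\epsilon})\ge2/3$ for all large $n$, all models in $\mathcal H_s$, and all $(\boldsymbol X,\boldsymbol A)$ of maximum degree three.*

*(c) An estimator based on exhaustive search has expected absolute error at most $Cn^{-s/(2s+6)}$, uniformly over $\mathcal H_s$ and all networks.*

For large $s$, the rate in (c) is close to $n^{-1/2}$. The obstruction in (b) is therefore computational. The proof uses the network to assemble a high-dimensional parity from functions of six variables. Part (a) then follows from the orthogonality argument of Barron (1993). The use of periodic functions to obtain hardness appears in Song et al. (2021).

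## 6 Conclusion

Under stable, analytic peer effects, network confounding can be removed by least squares on controls chosen in advance. Under finite smoothness alone, efficient training cannot guarantee a polynomial rate unless LPN fails.

Our results are asymptotic. The constant in Theorem 1 depends on the probability of drawing a model in a fixed neighborhood of the truth, and it may be very large. We have not studied finite-sample performance or optimized the condition $s\ge5d$.

## A Supporting Lemmas

Assumption 1 is maintained throughout. Let $\boldsymbol\Gamma=\sum_{l\ge0}\beta^l\tilde{\boldsymbol A}^l$. Vector inequalities are entrywise.

### A.1 Propagation of Shocks

Put $E_i=-\log U_i$ and $H_i(x)=-\log G(S_i,1-x)$. Then (2) becomes

$$D_i=\mathbf 1\{E_i<H_i(\bar D_i)\},\tag{7}$$

with independent standard exponential $E_i$. Best-response iteration from zero increases to the least equilibrium.

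**Lemma A.1.** *Let $H_i^-\le H_i^+$ be deterministic, nondecreasing, $\beta$-Lipschitz functions, allowing $H_i^+\equiv\infty$. Let $\boldsymbol D^\pm$ be the corresponding least equilibria of (7). Put $\boldsymbol W=\boldsymbol D^+-\boldsymbol D^-$ and $u_i=\min\{1,\sup(H_i^+-H_i^-)\}$. Then $\mathbf E\boldsymbol W\le\boldsymbol\Gamma u$, and for any vector $a\ge0$,*

$$\mathbf E(a^\top\boldsymbol W)^2\le(a^\top\boldsymbol\Gamma u)^2+\sum_k(a^\top\boldsymbol\Gamma)_k^2(\boldsymbol\Gamma u)_k.$$

*Moreover, the $L$th best-response iterate from zero differs from the least equilibrium at a given unit with probability at most $\beta^L/(1-\beta)$.*

**Proof.** Iterate the lower game from zero until it reaches $\boldsymbol D^-$, and then iterate the upper game. The second sequence increases, stays below $\boldsymbol D^+$, and ends at an equilibrium. It therefore ends at $\boldsymbol D^+$. Let $\boldsymbol W^{(l)}$ indicate its new adopters in round $l\ge0$.

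Each history of adoption profiles is a product event in the $E_i$. For a unit that has not adopted, it only says that $E_i$ is at least the last level with which it was compared. By memorylessness, the entries of $\boldsymbol W^{(l)}$ are independent given the past. Their conditional mean vector is at most $u$ for $l=0$, and at most $\beta\tilde{\boldsymbol A}\boldsymbol W^{(l-1)}$ for $l\ge1$.

Let $\boldsymbol N=\sum_l(\boldsymbol W^{(l)}-\mathbf E[\boldsymbol W^{(l)}\mid\text{past}])$. Summing over rounds gives $\boldsymbol W\le u+\beta\tilde{\boldsymbol A}\boldsymbol W+\boldsymbol N$, so

$$0\le\boldsymbol W\le\boldsymbol\Gamma(u+\boldsymbol N).$$

The entries of $\boldsymbol N$ are centered and uncorrelated, and $\mathbf EN_k^2\le\mathbf EW_k$. Both moment bounds follow. Applied to iteration from zero, the same conditional bound shows that a unit adopts in round $l\ge0$ with probability at most $\beta^l$. ∎

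**Lemma A.2.** *Let $(\Phi,G,\Psi_0,\Psi_1)$ satisfy Assumption 2. Run (6), with the true shocks, using any measurable functions within $\eta$ of these in supremum norm. Then*

$$\max_i\mathbf E\big[|D_i'-D_i|+|Y_i'-Y_i|\big]\le C(\eta+\beta^L).$$

**Proof.** Put $\eta'=\eta+\beta^L$, which we may assume is small. Clipping does not increase the distance to $S_i$. Contraction therefore gives $\|S_i^{(L)}-S_i\|_w\le C\eta'$. It follows that $-\log G'(S_i^{(L)},1-\cdot)$ lies between the functions $H_i^\pm=H_i\pm C\eta'$.

By induction, the treatment iterates in (6) lie between the best-response iterates for $H^-$ and $H^+$. This uses monotonicity of $H^\pm$ only. Also $\boldsymbol D^-\le\boldsymbol D\le\boldsymbol D^+$. Lemma A.1, conditional on $\boldsymbol\nu$, gives $\mathbf E|D_i'-D_i|\le C\eta'$. Finally,

$$\max_i\mathbf E\|Z_i^{(l)}-Z_i\|_w\le C\eta'+\beta\max_i\mathbf E\|Z_i^{(l-1)}-Z_i\|_w,$$

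and iterating this inequality completes the proof. ∎

Let $\xi_j=(\nu_j,U_j,\varepsilon_j)$. Write $\nabla_jf$ for $f$ minus its value when $\xi_j$ is replaced by an independent copy. Put $R_i^j=|\nabla_jD_i|+|\nabla_jY_i|$, and let $\Delta\ge2$ bound the maximum degree.

**Lemma A.3.** *Under Assumption 2, there is $\lambda<1$ such that, for all vectors $a\ge0$, all $j$, and all $b\ge0$,*

$$\sum_j\mathbf E(a^\top R^j)^2\le C\Delta\|a\|_2^2,\qquad\mathbf E\Big(\sum_{i:\ell(i,j)\ge b}R_i^j\Big)^2\le C\Delta^2\lambda^b.$$

**Proof.** By contraction, resampling $\xi_j$ changes $S_i$, and hence $H_i$, by at most $C\Gamma_{ij}$. Condition on both versions of $\boldsymbol\nu$. For $i\ne j$, let $H_i^-$ and $H_i^+$ be the minimum and maximum of the two versions of $H_i$. Set $H_j^-=0$ and $H_j^+=\infty$.

Both treatment vectors lie between $\boldsymbol D^-$ and $\boldsymbol D^+$, and $W_j=1$. Contraction in (3) gives $R^j\le C\boldsymbol\Gamma\boldsymbol W$. Lemma A.1 with $u_i\le C\Gamma_{ij}$ yields

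$$\mathbf E(a^\top R^j)^2\le C(a^\top\boldsymbol\Gamma^3)_j^2+C\sum_k(a^\top\boldsymbol\Gamma^2)_k^2(\boldsymbol\Gamma^2)_{kj}.\tag{8}$$

The row sums of $\tilde{\boldsymbol A}^l$ are at most one. Its column sums are at most $\Delta$, because $\deg(i)(\tilde{\boldsymbol A}^l)_{ij}=\deg(j)(\tilde{\boldsymbol A}^l)_{ji}$. Each fixed power of $\boldsymbol\Gamma$ thus has row sums at most $C$, column sums at most $C\Delta$, and operator norm at most $C\sqrt\Delta$. Summing (8) over $j$ proves the first claim.

For the second, take $a_i=\mathbf 1\{\ell(i,j)\ge b\}$ and $\lambda\in(\beta,1)$. Only powers $\tilde{\boldsymbol A}^l$ with $l\ge b$ contribute to $(a^\top\boldsymbol\Gamma^h)_j$, so this quantity is at most $C\Delta\lambda^b$ for $h\le4$. The last sum in (8) is at most $C\Delta(a^\top\boldsymbol\Gamma^4)_j$. ∎

### A.2 Holomorphic Dependence on the Model

Collect the coefficients in (4) and (5) in a sequence $\theta$, with true value $\theta^*$. If the true $G$ does not depend on $v$, omit the coordinates with $m\ge1$. Fix $\rho_1\in(1,\rho)$ and define

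$$\|\theta\|=\sum_j\omega_j|\theta_j|,\qquad\omega_j=\rho_1^{|\gamma|}\text{ in (4)},\qquad\omega_j=\rho_1^{|\gamma|}z^m\text{ in (5)}.$$

Then $\|\theta^*\|\le C$. We call a function of complex $\theta$ holomorphic if it is holomorphic on every finite-dimensional affine slice. By Cauchy's estimate, a bounded holomorphic function on a ball is continuous.

**Lemma A.4.** *Under Assumptions 2–5, there is $\delta>0$, depending only on $\rho_1$ and the constants of the model, with the following properties.*

*(a) Every real $\theta$ with $\|\theta-\theta^*\|<\delta$ satisfies Assumption 2 with constants $\beta'=(1+\beta)/2$ and $\kappa/2$.*

*(b) The maps $\theta\mapsto p_t(i)$ and $\theta\mapsto\mu_t^\circ(i)$ extend holomorphically to the complex ball $\|\theta-\theta^*\|<\delta$. The extensions are bounded by $C$, uniformly in $n$, $(\boldsymbol X,\boldsymbol A)$, $i\in\mathcal M_n$, and $t$.*

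**Proof.** We shrink $\delta$ finitely many times. On the product of the Bernstein ellipses with parameter $\rho_1$, which is a complex neighborhood of $\mathcal I^q$, we have $|\mathrm{Ch}_\gamma|\le\rho_1^{|\gamma|}$. On this set the functions defined by $\theta$ are bounded and holomorphic in $u$, and they differ from the true ones by at most $\delta$.

On a smaller neighborhood, their first derivatives differ by at most $C\delta$ and their second derivatives are bounded. The same statements hold for $u\mapsto(z^mG_m(u))_m$ as a map into $\ell^1$. Since $z>1$, the derivative $\partial_vG$ also changes by at most $C\delta$ for $v\in[0,1]$. Together with Assumption 4, this proves (a).

For (b), fix $(\boldsymbol\nu,\boldsymbol\varepsilon)$ until Step 4, and write $V_j=1-D_j$.

*Step 1: complex equilibria.* Let $\mathcal O$ be the closed $\eta_0$-neighborhood of $\mathcal I^q$ in $(\mathbb C^q,\|\cdot\|_w)$. It is convex and contains zero. The operator norm of a Jacobian is its largest weighted absolute row sum, over both $\mathbb R$ and $\mathbb C$. For small $\eta_0$ and $\delta$, the maps $\Phi,\Psi_0,\Psi_1$ are therefore Lipschitz on $\mathcal O$ with a constant strictly below $\beta'$. They send $\mathcal O$ to within $\beta'\eta_0+C\delta<\eta_0$ of $\mathcal I^q$.

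Iteration of (1) is thus a contraction on $\mathcal O^n$ whose iterates converge uniformly in $\theta$. Its limit is holomorphic and satisfies $\|S_j(\theta)-S_j(\theta^*)\|_w\le C\delta$. In either case of Assumption 4 we obtain, for small $\delta$,

$$\sum_m|G_m^\theta(S_j(\theta))|z^m\le z.\tag{9}$$

Let $\Omega$ be the open $\eta_1$-neighborhood of $[0,1]$ in $\mathbb C$. For small $\eta_1<1$, the same argument applies to

$$Z_j=(1-V_j)\Psi_1(X_j,\varepsilon_j,\bar Z_j)+V_j\Psi_0(X_j,\varepsilon_j,\bar Z_j),\qquad\boldsymbol V\in\Omega^n.\tag{10}$$

Indeed, its right side is within $C\eta_1$ of a convex combination of $\Psi_0$ and $\Psi_1$, in value and in derivative. Hence $y(\boldsymbol V)=Z_{i1}$ is bounded by $C$ and holomorphic in $(\boldsymbol V,\theta)$.

*Step 2: moments of the game.* For real $\theta$, let $\boldsymbol D^O$ be the least equilibrium when the units in a set $O$ are held at zero. For $J$ disjoint from $O$, let $\pi(J,O)=\mathbf P(D_j^O=0\text{ for all }j\in J)$. This event coincides with

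$$\{U_j\le G(S_j,1-\bar D_j^{O\cup J})\text{ for all }j\in J\}.\tag{11}$$

If (11) holds, then $\boldsymbol D^{O\cup J}$ is an equilibrium of the game with only $O$ held at zero, so $\boldsymbol D^O\le\boldsymbol D^{O\cup J}$. Conversely, if $\boldsymbol D^O$ vanishes on $J$, it is an equilibrium with $O\cup J$ held at zero. Then $\boldsymbol D^{O\cup J}\le\boldsymbol D^O$, and monotonicity gives (11).

Since $\boldsymbol D^{O\cup J}$ does not depend on $(U_j)_{j\in J}$,

$$\pi(J,O)=\mathbf E\prod_{j\in J}G(S_j,1-\bar D_j^{O\cup J}).$$

Now $1-\bar D_j$ is an average of the $V_k$, or equals one if $j$ is isolated. Expand the product using (5) and $V_k^2=V_k$ to obtain $\sum_{J'}c_{JJ'}\prod_{k\in J'}V_k$. The coefficients are holomorphic in $\theta$, and (9) implies

$$\sum_{J'}|c_{JJ'}|z^{|J'|}\le z^{|J|}.$$

For nonempty $J$ we have the recursion

$$\pi(J,O)=\sum_{J'}c_{JJ'}\,\pi\big(J'\setminus(O\cup J),\,O\cup J\big),\qquad\pi(\emptyset,\cdot)=1,$$

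which is of the Kirkwood–Salsburg type used in statistical mechanics. Downward induction on $|O|$ shows that it defines a holomorphic extension with $|\pi(J,O)|\le z^{|J|}$.

Let $\|F\|_1$ denote the sum of the absolute coefficients of a polynomial $F$. We have shown that if $F$ has degree at most $k$ and coefficients holomorphic in $\theta$, then $\mathbf E_\theta F(\boldsymbol V)$ has a holomorphic extension satisfying

$$|\mathbf E_\theta F(\boldsymbol V)|\le z^k\|F\|_1.\tag{12}$$

*Step 3: a polynomial expansion of the outcome.* Write the Taylor series of $y$ at $\boldsymbol V=0$ as $\sum_ly_l$, with $y_l$ homogeneous of degree $l$. We claim that $\|y_l\|_1\le C\eta_2^{-l}$ for a constant $\eta_2>0$.

Give a power series $\sum_lf_l$ the submultiplicative norm $\sum_l\eta_2^l\|f_l\|_1$. For arrays indexed by units and state coordinates, take the $w$-weighted maximum of these norms. Iterate (10), starting from its solution $\boldsymbol Z^0$ at $\boldsymbol V=0$.

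Suppose that an iterate is within a small distance $\eta_3$ of $\boldsymbol Z^0$ in this norm. Neighbor averaging preserves that bound. Expanding $\Psi_0$ and $\Psi_1$ around $\bar Z_j^0$ shows that the next iterate is within

$$\beta'\eta_3+C\eta_3^2+C\eta_2$$

of $\boldsymbol Z^0$. The three terms come from the linear part of $\Psi_1$, its higher-order part, and $V_j(\Psi_0-\Psi_1)$. Choose $\eta_3$ and then $\eta_2$ so that their sum is at most $\eta_3$. All iterates then obey the bound. They converge uniformly on $\Omega^n$, so their Taylor coefficients converge. The claim follows from Fatou's lemma.

The Taylor series need not converge on $\{0,1\}^n$. We resum it by a change of variable, as in the interpolation method of Barvinok (2016). Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=0$ and $\psi(\zeta_0)=1$ for some $\zeta_0\in(0,1)$. For $\boldsymbol V\in\{0,1\}^n$, expand

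$$y(\psi(\zeta)\boldsymbol V)=\sum_{k\ge0}F_k(\boldsymbol V)\zeta^k,\qquad|\zeta|<1.$$

Cauchy's estimate gives $|F_k(\boldsymbol V)|\le C$. Also $F_k=\sum_{l\le k}\psi_{kl}y_l$, where $\psi_{kl}$ is the $k$th Taylor coefficient of $\psi^l$ and $|\psi_{kl}|\le2^l$. Therefore, on $\{0,1\}^n$,

$$y=\sum_k\zeta_0^kF_k,\qquad|F_k|\le C,\qquad\deg F_k\le k,\qquad\|F_k\|_1\le C^{k+1}.\tag{13}$$

The coefficients of $F_k$ are holomorphic in $\theta$.

*Step 4: summing the series.* By Assumption 5, $\mathbf 1_i(t)$ is a polynomial in $\boldsymbol V$ of degree at most $k_0$ and coefficient norm at most $3^{k_0}$. Integrating (12) over $\boldsymbol\nu$ proves the claim for $p_t(i)$.

Let $f_k(\theta)=\mathbf E_\theta[\mathbf 1_i(t)F_k(\boldsymbol V)]$, now integrating over all shocks. By (12) and (13), there are constants $C_1,C_2\ge1$ such that $f_k$ extends holomorphically with $|f_k|\le C_1C_2^k$. For real $\theta$, it is an ordinary expectation and $|f_k|\le C_1$.

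Let $\delta'<\delta/2$ and $\|h\|<\delta'$. Consider

$$\zeta\mapsto f_k\Big(\theta^*+\operatorname{Re}h+\zeta\frac{\delta}{2\delta'}\operatorname{Im}h\Big).$$

This function is bounded by $C_1C_2^k$ on the unit disc and by $C_1$ on its real diameter. Apply the two-constants theorem to the upper half-disc at $\zeta=2\sqrt{-1}\,\delta'/\delta$. It gives

$$|f_k(\theta^*+h)|\le C_1C_2^{k\epsilon},$$

where $\epsilon=(4/\pi)\arctan(2\delta'/\delta)$ is the harmonic measure of the semicircle. Choose $\delta'$ so that $\zeta_0C_2^\epsilon<1$. Then $\sum_k\zeta_0^kf_k$ converges uniformly on the ball of radius $\delta'$ and is bounded there. By (13), it equals $\mu_t^\circ(i)$ at real parameters. ∎

### A.3 Interpolation from Random Points

Below, $\mathbf m$ ranges over finitely supported multi-indices, and $x^{\mathbf m}=\prod_jx_j^{m_j}$.

**Lemma A.5.** *Let $r>0$ and $\varpi=1/(r+3)$. Let $a_j>0$ satisfy $\sum_ja_j^\varpi\le1/6$. Draw $x^1,\dots,x^N$ independently and uniformly from $\mathcal I^{\mathbb N}$. For large $N$, with probability at least $1-1/N$, there exists $c\in\mathbb R^N$ with $\|c\|_2\le1$ such that*

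$$\Big|F(0)-\sum_kc_kF(x^k)\Big|\le C_rN^{-r}$$

*for every $F(x)=\sum_{\mathbf m}F_{\mathbf m}x^{\mathbf m}$ with $|F_{\mathbf m}|\le(a^{\mathbf m})^{1-\varpi}$.*

**Proof.** We have

$$\sum_{\mathbf m}3^{|\mathbf m|}(a^{\mathbf m})^\varpi=\prod_j(1-3a_j^\varpi)^{-1}\le2.$$

Put $N_0=N/(32\log N)$ and $\Lambda=\{\mathbf m:(a^{\mathbf m})^\varpi\ge1/N_0\}$. This set is finite and closed under decreasing coordinates. Since $(1-2\varpi)/\varpi=r+1$,

$$\sum_{\mathbf m\in\Lambda}3^{|\mathbf m|}\le2N_0,\qquad\sum_{\mathbf m\notin\Lambda}|F_{\mathbf m}|\le2N_0^{-r-1}.\tag{14}$$

Let $\mathcal L(x)$ be the vector of orthonormal product Legendre polynomials indexed by $\Lambda$. Its entries span the monomials indexed by $\Lambda$. The square of entry $\mathbf m$ is at most $\prod_j(2m_j+1)\le3^{|\mathbf m|}$, so $\|\mathcal L(x)\|_2^2\le2N_0$.

Define $\boldsymbol\Sigma=N^{-1}\sum_k\mathcal L(x^k)\mathcal L(x^k)^\top$. We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $h\times h$ matrices have norms at most $R$ and their sum has mean equal to the identity, then the sum has an eigenvalue below $1/2$ with probability at most $he^{-1/(8R)}$. Here $h\le N$ and $R=1/(16\log N)$, so this probability is at most $1/N$.

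Outside that event, put $c_k=N^{-1}\mathcal L(x^k)^\top\boldsymbol\Sigma^{-1}\mathcal L(0)$. Then

$$\sum_kc_k\mathcal L(x^k)=\mathcal L(0),\qquad\|c\|_2^2=N^{-1}\mathcal L(0)^\top\boldsymbol\Sigma^{-1}\mathcal L(0)\le4N_0/N\le1.$$

The rule is thus exact for monomials in $\Lambda$. By (14), its error is at most $2(1+\sqrt N)N_0^{-r-1}\le C_rN^{-r}$. ∎

## B Proofs of Main Results

**Proof of Theorem 1.** We may assume that $K$ is large. Put $\varpi=1/(r+3)$. Choose $\rho_1$ and rational values of the step-1 parameters with

$$\tilde B\ge2B,\qquad d/\varpi<\tilde s<s-d,\qquad1<\rho_1<\tilde\rho<\rho,\qquad z<\tilde z<\rho z.$$

For the corresponding bounds $b_j$,

$$|\theta_j^*|\le b_j/2,\qquad\sum_j|\theta_j^*|/b_j\le C,\qquad\sum_j(\omega_jb_j)^\varpi<\infty.$$

Take $\delta$ from Lemma A.4. For a finite set $J_0$ and $\eta\in(0,1/2)$, put $h_j=\eta b_j$ on $J_0$ and $h_j=b_j-|\theta_j^*|$ elsewhere. Let $a_j=\omega_jh_j$. We can choose $J_0$ and $\eta$, independently of $\theta^*$, so that

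$$\sum_ja_j^\varpi\le\min\{\delta/2,1/6\}.$$

Call a draw *good* if it has the chosen step-1 parameters, step 3 matches the applicable case of Assumption 4, and $|\theta_j-\theta_j^*|\le h_j$ for all $j$ before truncation. Given the first two events, the third has probability

$$\eta^{|J_0|}\prod_{j\notin J_0}\big(1-|\theta_j^*|/b_j\big)\ge1/C.$$

By Chebyshev's inequality, the number $N$ of good draws is at least $K/C$ with probability at least $1-C/K$. Conditional on which draws are good, they have the form $\theta^k=\theta^*+(h_jx_j^k)_j$, with the $x^k$ independent and uniform on $\mathcal I^{\mathbb N}$.

Let $f$ be any of the functions in Lemma A.4(b), and put $F(x)=f(\theta^*+(h_jx_j)_j)$. This function is holomorphic and bounded by $C$ for $|x_j|\le a_j^{\varpi-1}$. Cauchy's estimate bounds its Taylor coefficients by $C(a^{\mathbf m})^{1-\varpi}$, and these bounds are summable. The Taylor series equals $F$ at finitely supported points of $\mathcal I^{\mathbb N}$, and hence everywhere on $\mathcal I^{\mathbb N}$ by continuity of $f$.

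Lemma A.5 now supplies, with probability at least $1-C/K$, a vector $c$ supported on the good draws such that $\|c\|_2\le1$ and

$$\Big|f(\theta^*)-\sum_kc_kf(\theta^k)\Big|\le CK^{-r}.$$

The same vector works for every $f$, and therefore for every network, unit, and exposure value.

It remains to account for truncation. For a good draw, the coefficients discarded in step 4 have total absolute value at most $CK^{1-\tilde s/d}+Ce^{-L/C}\le CK^{-r-2}$. Also $(\beta')^L\le CK^{-r-2}$. Lemmas A.2 and A.4(a), with Assumption 5, show that $P_{kt}(i)$ and $Q_{kt}(i)$ are within $CK^{-r-2}$ of the corresponding $f(\theta^k)$. Since $\|c\|_1\le\sqrt K$, the result follows. ∎

**Proof of Theorem 2.** Vectors of observations are indexed by $\mathcal M_n$, and we set $\varphi_i=0$ outside $\mathcal M_n$. By Assumption 6, we may take $\Delta$ to be a power of $\log n$.

*Step 1: first stages.* Let $\zeta_i=\mathbf 1_i(t)(a_iY_i+a_i')$, with bounded deterministic $a_i,a_i'$. Then $|\nabla_j\zeta_i|\le C\sum_{k\in\mathcal N(i,1)}R_k^j$. The Efron–Stein inequality and Lemma A.3 give

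$$\|\operatorname{Cov}(\boldsymbol\zeta)\|_{\rm op}\le C\Delta^3.\tag{15}$$

In particular $\sigma_n^2\le C\Delta^3$, which is bounded when degrees are bounded.

Consider either regression. Let $\boldsymbol\Pi$ be the projection onto its simulated controls, which is independent of the data and has rank at most $K$. Let $\boldsymbol f$ be the mean of the response, and let $\boldsymbol e$ be the centered response. The fitting error is

$$\boldsymbol\Pi\boldsymbol e-\boldsymbol v,\qquad\boldsymbol v=\boldsymbol f-\boldsymbol\Pi\boldsymbol f.$$

By (15), $\mathbf E\|\boldsymbol\Pi\boldsymbol e\|_2^2\le C\Delta^3K$.

Under the conditions of (b), apply Theorem 1 with $r=9/10$. Simulation adds a variance of at most $\|c\|_2^2/K^2$ to each entry of the approximating linear combination. Thus

$$\|\boldsymbol v\|_2^2=O_p(nK^{-9/5})=O_p(n^{2/5}),\qquad\|\boldsymbol\Pi\boldsymbol e-\boldsymbol v\|_2^2=O_p(n^{2/5}).\tag{16}$$

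Under the conditions of (a), fix $\eta>0$ and approximate the response functions within $\eta$ by polynomials. For suitable step-1 parameters, a draw has positive probability of lying within $\eta$ of these polynomials in coefficient $\ell^1$ norm. This is because $\sum_jb_j<\infty$, so only finitely many coordinates have to be restricted. With probability tending to one, some truncated draw is therefore within $3\eta$ of the truth. Lemma A.2 and the arbitrariness of $\eta$ give $\|\boldsymbol v\|_2^2=o_p(n)$.

*Step 2: linearization.* Regard $\hat\mu_t(i)+\mathbf 1_i(t)(Y_i-\hat\mu_t(i))/\hat p_t(i)$ as a function of the two untrimmed fitted values. It is bounded. In a fixed neighborhood of the true values $(p,\mu^\circ)$, trimming and clipping are inactive and its second derivatives are bounded. Its gradient at the truth is

$$\Big(-\frac{\mu^\circ+\mathbf 1_i(t)Y_i}{p^2}+\frac{2\mathbf 1_i(t)\mu^\circ}{p^3},\ \ \frac{p-\mathbf 1_i(t)}{p^2}\Big).$$

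For fitting errors of any size, its deviation from its value at the truth is at most $C$ times the error. Its first-order Taylor remainder is at most $C$ times the squared error. The first bound and Step 1 show that $\hat\tau-\tau(t,t')=m_n^{-1}\sum_i\varphi_i+o_p(1)$. With (15), this proves (a).

For (b), the sum of the Taylor remainders is $o_p(\sqrt n)$ by (16). Let $\boldsymbol g$ collect either coordinate of the gradient across units. It has mean zero and satisfies (15). Conditioning on the controls,

$$\boldsymbol g^\top(\boldsymbol\Pi\boldsymbol e-\boldsymbol v)=(\boldsymbol\Pi\boldsymbol g)^\top(\boldsymbol\Pi\boldsymbol e)-\boldsymbol g^\top\boldsymbol v=O_p(\Delta^3K+\Delta^{3/2}n^{1/5})=o_p(\sqrt n).$$

Applying this to $t$ and $t'$ proves asymptotic linearity. The same deviation bounds give $\|\hat{\boldsymbol\varphi}-\boldsymbol\varphi\|_2^2=O_p(n^{2/5})$.

*Step 3: normality.* We use a martingale approximation in the manner of Penrose (2001). Let $\mathcal F_j=\sigma(\xi_1,\dots,\xi_j)$ and

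$$M_{ij}=\mathbf E[\varphi_i\mid\mathcal F_j]-\mathbf E[\varphi_i\mid\mathcal F_{j-1}]=\mathbf E[\nabla_j\varphi_i\mid\mathcal F_j].$$

By Jensen's inequality and Lemma A.3,

$$\mathbf E\Big(\sum_{i:\ell(i,j)\ge b}|M_{ij}|\Big)^2\le C\Delta^4\lambda^b.\tag{17}$$

Put $L_n=\lceil(\log\log n)^4\rceil$. Define $\varphi_i'$ by replacing $(\boldsymbol D,\boldsymbol Y)$ in $\varphi_i$ with the outputs of (6), using the true functions, the true shocks, and depth $L_n$. It depends only on shocks in $\mathcal N(i,3L_n+1)$. By Lemma A.2, $\mathbf E(\varphi_i-\varphi_i')^2\le C\beta^{L_n}$. For every fixed $C$,

$$\Delta^C\lambda^{b_n/4}\to0,\qquad\Delta^{Cb_n}\beta^{L_n/2}\to0,\qquad\Delta^{CL_n}=n^{o(1)}.\tag{18}$$

Define $M_{ij}'$ from $\varphi_i'$, and put $M_j'=\sum_{i\in\mathcal N(j,b_n)}M_{ij}'$. By (17) and (18),

$$\max_j\mathbf E\Big(\sum_iM_{ij}-M_j'\Big)^2\to0.$$

Martingale differences are orthogonal, so $\mathbf E(\sum_i\varphi_i-\sum_jM_j')^2=o(n)$.

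Each $M_j'$ is bounded by $n^{o(1)}$ and shares shocks with only $n^{o(1)}$ others. Hence $\operatorname{Var}(m_n^{-1}\sum_jM_j'^2)\to0$. If $\liminf\sigma_n>0$, the martingale differences $M_j'/(\sqrt{m_n}\sigma_n)$ are bounded by a deterministic sequence tending to zero, and their sum of squares tends to one in probability. These conditions imply that their sum converges to $N(0,1)$ (McLeish, 1974, Theorem 2.3).

*Step 4: variance estimation.* Replacing $\hat\varphi_i$ by $\varphi_i$ in $\hat\sigma^2$ changes it by $O_p(\Delta^{b_n+1}n^{-3/10})=o_p(1)$. Replacing $\varphi_i$ by $\varphi_i'$ changes it by $o(1)$ in $L^1$, by (18).

The resulting statistic is $m_n^{-1}$ times a sum of $n^{1+o(1)}$ bounded terms. Each term shares shocks with $n^{o(1)}$ others, so the variance of the statistic vanishes. Therefore

$$\hat\sigma^2=\frac1{m_n}\sum_{\ell(i,k)\le b_n}\mathbf E[\varphi_i\varphi_k]+o_p(1).$$

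Finally, $\mathbf E[\varphi_i\varphi_k]=\sum_j\mathbf E[M_{ij}M_{kj}]$. If $\ell(i,k)>b_n$, one of $i$ and $k$ is at distance at least $b_n/2$ from $j$. By Cauchy–Schwarz and (17), the omitted pairs contribute at most $C\Delta^4\lambda^{b_n/4}\to0$ to $\sigma_n^2$. ∎

**Proof of Theorem 3.** *Construction.* Let $k=2^h$. The network is a disjoint union of complete binary trees of depth $h$, each carrying a string $\mathsf x\in\{0,1\}^k$. Leaf $l$ has covariates $(l/k,\mathsf x_l,0)$. The root has covariates $(0,0,1)$, and all other units have covariates zero.

Let $f$ be a smooth function with values in $[0,1]$, supported in $(-1/2,1/2)$, with $f(0)=1$. For $\mathsf w\in\{0,1\}^k$, let the second coordinate of each of $\Phi,\Psi_0,\Psi_1$ be

$$\frac{x_2}{4k^s}\sum_{l=1}^k\mathsf w_lf(kx_1-l)+\frac{u_2}4.$$

This equation is linear in the state. By symmetry among the leaves, the neighbor average of the second state coordinate at the root is $\delta_k\,\mathsf w\cdot\mathsf x$, where

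$$\delta_k=\frac1{4k^s}\sum_{l\ge0}4^{-l}(\tilde{\boldsymbol A}^{l+1})_{\text{root},\text{leaf}}.$$

We have $\delta_k\le1$. The direct path gives $\delta_k\ge k^{-s}12^{-h}\ge k^{-s-4}$. Put

$$a=k^{-s(s+4)}/32,\qquad g(x,u)=a\,x_3\cos(\pi u_2/\delta_k).$$

The derivatives of $g$ up to order $s$ are bounded independently of $k$, and $|\partial_{u_2}g|\le\pi/32$. In equilibrium, $g$ equals $a\chi_{\mathsf w}(\mathsf x)$ at a root and zero elsewhere.

For $|b|\le1/2$, define

$$\Upsilon(b,\varepsilon)=\frac{b+2\varepsilon}{1+\sqrt{1+2b\varepsilon+b^2}}.$$

This smooth function solves $y+b(y^2-1)/2=\varepsilon$. It therefore has density $(1+by)/2$ on $\mathcal I$ when $\varepsilon$ is uniform, and $|\partial_b\Upsilon|\le1$.

Complete *model $\mathsf w$* by letting the first coordinate of $\Phi$ be $2g$ and that of both $\Psi_0$ and $\Psi_1$ be $\Upsilon(g,\varepsilon)/2$. Define an *alternative model* by

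$$\Phi=0,\qquad\Psi_D=\big(\Upsilon(a^2x_3(2D-1),\varepsilon)/2,\ 0\big).$$

All these models belong to $\mathcal H_s$. Treatment has no effect under model $\mathsf w$, and $\tau(1,0)=0$. Under the alternative, $\tau(1,0)=\tau_k:=a^2/(3(2k-1))$.

*Part (a).* Use one tree for each string, so that $n=2^k(2k-1)$. As $\mathsf w$ varies, the $2^k$ vectors $\boldsymbol p_1-\frac12\mathbf 1$ are orthogonal and have squared norm $2^ka^2/4$.

For large $k$, the span of $\mathbf 1$ and the columns of $\boldsymbol P$ has dimension at most $2^{k-1}$. By Bessel's inequality, one of these vectors has squared distance at least $2^ka^2/8$ from that span. The normalized error is thus at least $a/\sqrt{8(2k-1)}\ge(\log n)^{-C}$.

*Part (b).* Write $\varsigma=2D_i-1$ and $y=2Y_i$. Away from the roots, $(\varsigma,y)$ is uniform on $\{-1,1\}\times\mathcal I$ in all the constructed models. At a root, its density relative to this uniform law is

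$$(1+a\chi_{\mathsf w}\varsigma)(1+a\chi_{\mathsf w}y)=1+a^2\varsigma y+a\chi_{\mathsf w}(\varsigma+y)$$

under model $\mathsf w$, and $1+a^2\varsigma y$ under the alternative.

Given an LPN instance, pad the strings with zeros so that $k$ is a power of two. For each pair $(\mathsf x,\mathsf y)$, build a tree carrying $\mathsf x$. Draw its nonroot observations uniformly, and draw its root observation from the density

$$1+a^2\varsigma y+2a\,\mathsf y\,(\varsigma+y).$$

This density is positive. It can be sampled in polynomial time, to the polynomially many bits that the estimator can read, with negligible error.

In the parity case, $\mathbf E[\mathsf y\mid\mathsf x]=\chi_{\mathsf w}(\mathsf x)/2$, so the data have the law of model $\mathsf w$. In the uniform case they have the law of the alternative. Since $1/\tau_k$ is polynomial in $k$, polynomially many trees suffice to make $n^{-\epsilon}<\tau_k/2$. Comparing $\check\tau$ with $\tau_k/2$ would then identify either case with probability at least $2/3-o(1)$, contradicting LPN.

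*Part (c).* A bounded subset of $C^s(\mathcal I^6)$ has a uniform $\eta$-net whose log cardinality is at most $C\eta^{-6/s}$ (Kolmogorov and Tikhomirov, 1959). For each tuple of response functions in such a net, compute the expected outputs of (6) with $2^{-L}\le\eta$. By Lemma A.2, these form $C\eta$-nets for $p_t$ and $\mu_t^\circ$, $t\in\{0,1\}$.

Fit each of the four functions by least squares over its net. The observations are independent and bounded. The least-squares inequality, Hoeffding's inequality, and a union bound give expected mean squared error at most $C(\eta^2+\eta^{-6/s}/n)$. Take $\eta=n^{-s/(2s+6)}$, truncate the fitted propensity scores below at $1/4$, and substitute the fits into the definition of $\tau(1,0)$. ∎
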